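# A THRESHOLD FOR ROOT-AREA ESTIMATION OF A SPATIAL SINGLE INDEX FROM COVARIATES RECORDED ONLY AT THE EVENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the single-index model, the intensity of a spatial point process is an unknown function $\rho$ of a linear combination of $p$ covariates. We ask how well the coefficients can be estimated when there is no covariate map and the covariates are recorded only at the events. The covariate field is stationary and weakly dependent, with an unknown law whose marginal density is bounded above and below on a cube. The pair correlation is unknown, of short range, free of the covariates, and allows close pairs. Suppose covariate increments are at most of the order of distance to a power $H\le1$, the marginal density and two-point conditional expectations have smoothness $\nu$, and $\rho$ has $q\ge\nu$ bounded derivatives with $q>p+1/H$. In a window of area $N$, we show that the minimax exponent is $\min\{1/2,\,(q+\nu)/(2q+2/H)\}$. The rate $N^{-1/2}$ is attained if $\nu H>1$, and is unattainable for every such $q$ if $\nu H<1$. One least squares estimator attains the exponent without knowing $H$ or $\nu$. It is asymptotically normal if $\nu H>1$, dependence has finite range, and a moment condition holds.

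*Key words and phrases:* Asymptotic normality, inhomogeneous K-function, minimax rate, preferential sampling, single-index model, spatial point processes.

## 1. Introduction

Relating a point pattern to spatial covariates usually takes two kinds of data: the covariates at the events, and a map of the covariates over the rest of the window. The map can be much harder to obtain, as when soil has been sampled only beside the trees under study.

Let $X$ be a point process on $\mathbb R^2$, observed in a window $W_n$, and let $Z(\cdot)$ be a stationary $p$-dimensional covariate field. Fang and Loh (2017) proposed that, given $Z$, the intensity at $s$ be $\lambda(Z(s))$, where
$$\lambda(z)=\rho(z^T\beta_0),\qquad\|\beta_0\|=1,\tag{1.1}$$
and $\rho$ is unknown. They studied a profile Poisson likelihood estimator of $\beta_0$ and stated a central limit theorem at the root-area rate $|W_n|^{-1/2}$. Both their criterion and their estimate of $\rho$ integrate over the map. The methods of Guan (2008), Guan and Wang (2010) and Lin et al. (2024) also use the map.

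For parametric intensities, this requirement has been relaxed. Rathbun, Shiffman and Gwaltney (2007) and Waagepetersen (2008) use covariates at an extra sample of locations. Coeurjolly and Møller (2014) use spatial derivatives of the covariates at the events. Work on preferential sampling uses only values at the events, but models the field as Gaussian; see Ho and Stoyan (2008), Diggle, Menezes and Su (2010), Hsiao and Waller (2025) and Lu et al. (2025).

In this paper the data are only
$$\{(s,Z(s)):s\in X\cap W_n\},\tag{1.2}$$
and neither the link, the law of $Z$, nor the pair correlation has a parametric form. The covariates at one event have density proportional to $\lambda f$, where $f$ is the unknown density of $Z(0)$. Their marginal law therefore does not determine $\beta_0$. Pairs of nearby events do, and we ask whether they do so at the root-area rate.

The answer depends on two properties of the field: the exponent $H$ of its increments, and the smoothness $\nu$ of its two-point law. Under the assumptions of Section 3.1, which include $q>p+1/H$ derivatives of the link, the root-area rate is attainable if $\nu H>1$ and impossible if $\nu H<1$. We find the minimax exponent in both cases. Assuming more derivatives of the link does not move the threshold. The threshold disappears if the map is available or the link is known to be exponential. We know of no earlier published rate for $\beta_0$ under (1.1)–(1.2).

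Several ingredients are borrowed. Inverse intensity weights underlie the K-function of Baddeley, Møller and Waagepetersen (2000) and the bandwidth rule of Cronie and van Lieshout (2018). Our moment equation is of the type used by d'Haultfoeuille (2010) for endogenous selection. Duffie and Glynn (2004) treated parametric Markov processes sampled at state-dependent times. We solve the equation by sieve minimum distance (Ai and Chen (2003)) and extract the direction by average derivatives (Powell, Stock and Stoker (1989)).

For functionals in such inverse problems, Severini and Tripathi (2012) showed that the parametric rate requires a range condition. Breunig and Johannes (2016) obtained exponents of the same form as ours by assuming how the operator acts on a smoothness scale. Here the corresponding bound is derived from properties of the field, by combining pairs at many distances (Lemma A.4). The lower bound requires constructing fields that hide a rotation of the index.

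Section 2 defines the estimator, and Section 3 gives the upper bound, asymptotic normality and the lower bound. Sections 4 and 5 cover computation and examples, and Section 6 discusses limitations. The lemmas are in the Appendix.

## 2. Method

Let $W_n=[a_1n,a_2n]\times[b_1n,b_2n]$, with $a_1<a_2$ and $b_1<b_2$. Let $W_n^-$ consist of the points at distance at least one from its complement, and put $N=|W_n^-|$. Below, sums over $s$ run over $X\cap W_n^-$, and sums over $s'$ run over $X\setminus\{s\}$. The covariates take values in $\mathcal Z=[-1,1]^p$, $p\ge2$.

Write $w=1/\lambda$. Let $g$ be the pair correlation of $X$ given $Z$, and $K(r)=\int_{\|t\|\le r}g(t)\,dt$. For $r\le1$ and bounded $\phi$, Campbell's formula gives
$$E\sum_s\phi(Z(s))\sum_{\|s'-s\|\le r}w(Z(s'))=K(r)\,E\sum_s\phi(Z(s)),\qquad E\sum_sw(Z(s))=N.\tag{2.1}$$
Thus, once its neighbors are weighted by $w$, an event has the same expected number of them whatever its own covariates. These equations involve only the data (1.2), and are linear in the unknowns $w$ and $K(r)$.

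Fix an integer $q>p$, and set
$$J=\lceil N^{1/(2q)}\log N\rceil,\qquad L=\lceil(q-p)\log_2J\rceil,\qquad r_l=2^{-l}\quad(1\le l\le L).$$
Let $e(z)$ be the vector of tensor-product B-splines of degree $q$ on $\mathcal Z$, with $J$ equal knot intervals in each coordinate, multiplied by $J^{p/2}$. Write $w_\theta=\theta^Te$, and define
$$\widehat m=\frac1N\sum_se(Z(s)),\qquad\widehat G_l=\frac1{Nr_l}\sum_s\sum_{\|s'-s\|\le r_l}e(Z(s))e(Z(s'))^T.$$
Let $\widehat x=(\widehat\theta,\widehat\gamma_1,\ldots,\widehat\gamma_L)$ minimize
$$(\widehat m^T\theta-1)^2+\sum_{l=1}^L\|\widehat G_l\theta-\gamma_l\widehat m\|^2+J^{-2q}\|w_\theta\|_{q,2}^2,\tag{2.2}$$
where $\|\cdot\|_{q,2}$ is the $L^2$ Sobolev norm of order $q$ on $\mathcal Z$. Put $\widehat w=w_{\widehat\theta}$.

To extract the index, fix smooth probability densities $\psi_1,\ldots,\psi_k$ supported in the interior of $\mathcal Z$. Under (1.1),
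$$D_j=-\int w\nabla\psi_j=d_j\beta_0,\qquad d_j=\int(1/\rho)'(z^T\beta_0)\psi_j(z)\,dz.$$
Let $\widehat D_j=-\int\widehat w\nabla\psi_j$. The estimator $\widehat\beta$ is the leading unit eigenvector of $\sum_j\widehat D_j\widehat D_j^T$, with its first coordinate taken nonnegative.

## 3. Theoretical Results

For $\mu=j+\delta$, with $j$ an integer and $0<\delta\le1$, let $\|b\|_{(\mu)}$ be the maximum of the sup norms of the derivatives of $b$ up to order $j$ and the $\delta$-Hölder constants of those of order $j$. Let $\|b\|_{(0)}=\|b\|_\infty$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathcal Z)$. For a function $b$ on $\mathcal Z$, write $Eb=Eb(Z(0))$ and
$$P_tb(z)=E\{b(Z(t))\mid Z(0)=z\}.$$

### 3.1. Assumptions

Fix $0<H\le1$, an integer $q>p+1/H$, a real $\nu\in[0,q]$, and constants $0<c_0\le1\le C_0$. Let $\mathcal P$ be the class of models satisfying the following.

**A1.** $Z$ is stationary and measurable, and $Z(0)$ has a density $c_0\le f\le C_0$ on $\mathcal Z$. For $\|t\|\le1$, the maximal correlation between $(Z(0),Z(t))$ and $(Z(s),Z(s+t))$ is at most $\varrho(s)$, where $\int\varrho\le C_0$.

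**A2.** $E\{\|Z(t)-Z(0)\|\mid Z(0)\}\le C_0\|t\|^H$ for $\|t\|\le1$.

**A3.** $\|f\|_{(\nu)}\le C_0$. There is a linear space $\mathcal C$ of functions of finite $\|\cdot\|_{(\nu)}$ norm, containing the constants and all such functions that vanish near the boundary of $\mathcal Z$, with the following property. For $\|t\|\le1$, $P_t$ maps $\mathcal C$ into itself and $\|P_tb\|_{(\nu)}\le C_0\|b\|_{(\nu)}$ on $\mathcal C$.

**A4.** Model (1.1) holds with $\beta_{01}\ge c_0$, $\rho\ge c_0$, $\|\rho\|_{(q)}\le C_0$, and $|\rho'(u)|\ge c_0$ for some $|u|\le1/2$.

**A5.** Given $Z$, the product densities of $X$ of orders $j=2,3,4$ are $g_j(s_1,\ldots,s_j)\prod_i\lambda(Z(s_i))$. The $g_j$ are nonrandom and bounded by $C_0$, and $g_2(s_1,s_2)=g(s_2-s_1)$. Also $\int|g-1|\le C_0$, $K(r)\ge c_0r^2$ for $r\le1$, and, for $\|s_1-s_2\|\le1$,
$$\iint_{\|s_3-s_4\|\le1}|g_4(s_1,\ldots,s_4)-g(s_2-s_1)g(s_4-s_3)|\,ds_3\,ds_4\le C_0.$$

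**Remark 1.** A2 concerns variation over space, and A3 concerns smoothness in the covariate values. When $\nu=0$, A3 adds nothing to A1. Section 5 gives examples.

**Remark 2.** A5 covers Poisson processes. It also covers Cox processes in which $\lambda(Z(s))$ is multiplied by an independent, stationary, mean-one log-Gaussian field with integrable covariance.

**Remark 3.** We choose the $\psi_j$ so that every ball of radius $c_0/(2C_0)$ centered in $\{\|z\|\le1/2\}$ contains the support of one of them. By A4, $\rho'(z^T\beta_0)$ has constant sign and modulus at least $c_0/2$ on one such ball. So $\sum_jd_j^2$ is bounded away from zero on $\mathcal P$.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the model in $\mathcal P$. We use the following standard facts about splines (Schumaker (2007), Chapters 4, 6 and 12):

- The vector $e$ has at most $CJ^p$ entries, $\|e(z)\|^2\le CJ^p$, and $c\|\theta\|\le\|w_\theta\|_2\le C\|\theta\|$. Constants are splines.
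- For $0\le\mu\le q$, any $b$ is within $CJ^{-\mu}\|b\|_{(\mu)}$ of a spline in sup norm. For $\mu=q$, this spline can be chosen with $\|\cdot\|_{q,2}$ norm at most $C\|b\|_{(q)}$.

### 3.2. Consistency

Define
$$\kappa=\min\Big\{\frac12,\ \frac{q+\nu}{2q+2/H}\Big\}.$$

**Theorem 1.** *Under A1–A5, the following hold uniformly over $\mathcal P$. If $\nu H>1$, then $\widehat\beta-\beta_0=O_p(N^{-1/2})$. If $\nu H\le1$, then $\widehat\beta-\beta_0=O_p(N^{-\kappa+\varepsilon})$ for every $\varepsilon>0$.*

**Proof.** Let
$$T_l=K(r_l)^{-1}\int_{\|t\|\le r_l}g(t)P_t\,dt,\qquad\gamma_l^*=K(r_l)/r_l\in[cr_l,Cr_l].$$
In $L^2(f)$ the adjoint of $P_t$ is $P_{-t}$, and $g$ is symmetric. So $T_l$ is a self-adjoint contraction that preserves constants.

Write (2.2) as $\|\widehat Bx-\iota\|^2$, where $\iota=(1,0,\ldots,0)^T$. Put $B=E\widehat B$ and $\Delta=\widehat B-B$. With $b=\lambda w_\theta$, the blocks of $Bx$ are
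$$Eb,\qquad\gamma_l^*E(\lambda e\,T_lb)-\gamma_lE(\lambda e)\quad(1\le l\le L),\tag{3.1}$$
and a penalty block of norm $J^{-q}\|w_\theta\|_{q,2}$.

Choose a spline $w^*=w_{\theta^*}$ with $\|w^*-w\|_\infty\le CJ^{-q}$ and $\|w^*\|_{q,2}\le C$, and put $x^*=(\theta^*,\gamma^*)$. Then $\|x^*\|\le C$. The $l$th block of $Bx^*$ is $\gamma_l^*E\{\lambda e\,T_l(\lambda w^*-1)\}$, of norm at most $Cr_lJ^{-q}$. Hence
$$\|Bx^*-\iota\|\le CJ^{-q}=o(N^{-1/2}).\tag{3.2}$$

Put $\bar r=J^{-q/(qH+1)}$. Since $\bar r\ge J^{-1/H}$ and $q>p+1/H$,
$$\delta_n=LJ^p/(\bar rN^{1/2})\to0.$$
By Lemma A.3, the least singular value of $B$ is at least $c\bar r$. By Lemma A.2, $\|\Delta\|=O_p(\delta_n\bar r)$. So, with probability tending to one, the least singular value of $\widehat B$ is also at least $c\bar r$. On that event,
$$\widehat x-x^*=(\widehat B^T\widehat B)^{-1}\widehat B^T\xi,\qquad\xi=\iota-\widehat Bx^*.$$
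By (3.2) and Lemma A.2, $\|\xi\|=O_p\{(LJ^p/N)^{1/2}\}$.

Let $\psi$ be smooth and supported in the interior of $\mathcal Z$, and define $\ell$ by $\ell^Tx=\int\psi w_\theta$. Put
$$v=(B^TB)^{-1}\ell,\qquad y=Bv,\qquad\widehat y=\widehat B(\widehat B^T\widehat B)^{-1}\ell.$$
Then $\ell^T(\widehat x-x^*)=\widehat y^T\xi$. Lemma A.4 gives
$$\|y\|=\sup\{\ell^Tx:\|Bx\|\le1\}\le C\tau_n,$$
where $\tau_n=1$ if $\nu H>1$, and $\tau_n=\bar r^{\,\nu H-1-\varepsilon}$ otherwise. Also $\|v\|\le C\tau_n/\bar r$.

Let $\widehat\Pi$ project onto the range of $\widehat B$. From $\ell=\widehat B^Ty-\Delta^Ty$ and $y=\widehat Bv-\Delta v$ we get
$$\widehat y-y=(I-\widehat\Pi)\Delta v-\widehat B(\widehat B^T\widehat B)^{-1}\Delta^Ty.$$
As $v$ and $y$ are nonrandom, Lemma A.2 gives $\|\widehat y-y\|=O_p\{\tau_n\bar r^{-1}(LJ^p/N)^{1/2}\}$. Thus $(\widehat y-y)^T\xi=O_p(\delta_n\tau_nN^{-1/2})$. With (3.2) and the bound on $w^*-w$, this yields
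$$\int\psi(\widehat w-w)=-y^T\Delta x^*+o_p(\tau_nN^{-1/2}).\tag{3.3}$$
The first term on the right is $O_p(\tau_nN^{-1/2})$ by Lemma A.2.

Apply (3.3) to the entries of each $\nabla\psi_j$. By Remark 3, the leading eigenvalue of $\sum D_jD_j^T$ is separated from the others, so
$$\widehat\beta-\beta_0=\frac{(I-\beta_0\beta_0^T)\sum_jd_j(\widehat D_j-D_j)}{\sum_jd_j^2}+O_p\big(\max_j\|\widehat D_j-D_j\|^2\big).\tag{3.4}$$
Finally, $\bar r$ equals $N^{-1/(2qH+2)}$ up to logarithms, and
$$\frac12-\frac{1-\nu H}{2qH+2}=\frac{q+\nu}{2q+2/H}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 3.3. Asymptotic normality

**Theorem 2.** *Suppose A1–A5 hold with $\nu H>1$. Suppose also that the product densities of $X$ given $Z$ are uniformly bounded up to order eight, and that the restrictions of $(X,Z)$ to sets more than a fixed distance apart are independent. Then there is a bounded sequence of matrices $\Omega_n$ such that the bounded Lipschitz distance between the law of $N^{1/2}(\widehat\beta-\beta_0)$ and $\mathrm{MVN}(0,\Omega_n)$ tends to zero.*

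**Proof.** By (3.3) and (3.4),
$$\widehat\beta-\beta_0=Y_n^T\Delta x^*+o_p(N^{-1/2})$$
for nonrandom matrices $Y_n$ of bounded norm. Take $\Omega_n=N\,\mathrm{Cov}(Y_n^T\Delta x^*)$, which is bounded by Lemma A.2. It suffices to treat subsequences along which $\Omega_n$ converges, and to prove a normal limit for $N^{1/2}y^T\Delta x^*$ when $\|y\|\le C$ and the variance converges. A zero limiting variance is trivial, so suppose it is positive.

Split the sum over $s$ in (A.1) according to unit squares. This gives $y^T\Delta x^*=N^{-1}\sum_i(U_i-EU_i)$, with $O(N)$ terms and a dependency graph of bounded degree.

The pair summands $F=F_yw^*$ in (A.1) are bounded by $CJ^{p/2}/r_L$. If $n_i$ counts the events within distance one of square $i$, then
$$\Big(\sum F\Big)^4\le\|F\|_\infty^2\,n_i^6\sum F^2.$$
The bound on the product densities and (A.2) give $E(n_i^6\sum F^2)\le C$. The single sums are handled in the same way. Hence $EU_i^2\le C$ and
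$$EU_i^4\le CJ^pr_L^{-2}\le CJ^{2q-p}=o(N),$$
so that $E|U_i|^3=o(N^{1/2})$.

For centered summands $V_i$ with a dependency graph of bounded degree and total variance $\sigma^2$, the Wasserstein distance of $\sum V_i/\sigma$ from the standard normal is at most $C\sigma^{-3}\sum E|V_i|^3+C\sigma^{-2}(\sum EV_i^4)^{1/2}$ (Ross (2011), Section 3.2). Here $\sigma^2$ is of order $N$, and both terms tend to zero. ∎

### 3.4. Efficiency

The next result shows that no estimator improves the exponent in Theorem 1.

**Theorem 3.** *Let $c_0$ be sufficiently small and $C_0$ sufficiently large, given $(p,q,\nu,H)$. There is $c>0$ such that, for all large $n$ and every estimator $\widetilde\beta$ based on (1.2),*
$$\sup_{\mathcal P}\Pr\big(\|\widetilde\beta-\beta_0\|\ge cN^{-\kappa}\big)\ge1/4.$$
*This remains true if $X$ is known to be Poisson given $Z$ and $Z$ to have finite range.*

**Proof.** We construct two such models whose indices are at least $\vartheta$ apart and whose data have squared Hellinger distance at most $1/4$. Their total variation distance is then at most $1/2$. So any estimator errs by at least $\vartheta/2$, with probability at least $1/4$, under one of them.

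*Step 1: the links.* Suppose $\nu H<1$. For small constants $c_1,c_2$, define $h$ by $Nh^{2q+2/H}=c_1$, and put $\epsilon=h^{1/H}$ and $\vartheta=c_2h^{q+\nu}$. Then $\vartheta$ is of order $N^{-\kappa}$.

Let $\omega$ be smooth and nondecreasing, equal to 1 on $(-\infty,-1/2]$ and to 2 on $[1/2,\infty)$. Let $S$ and $a$ be smooth functions into $[0,1]$. We take $S=1$ on $[-0.6,0.6]$ with support in $[-0.7,0.7]$, and $a=1$ on $[-0.8,0.8]$ with support in $[-0.9,0.9]$.

The two indices are $\beta^{(1)}=(1,0,\ldots,0)^T$ and $\beta^{(2)}=(\sqrt{1-\vartheta^2},\vartheta,0,\ldots,0)^T$. The intensities are $\lambda_i=1/w_i$, where
$$w_1(z)=\omega(z_1)+h^qS(z_1)\cos(z_1/h),\qquad w_2(z)=\omega(z^T\beta^{(2)}).$$
Both satisfy A4, and $\|\lambda_1-\lambda_2\|_\infty\le Ch^q$.

*Step 2: compensating factors.* The function $D(z)=\omega(z_1)-w_2(z)$ vanishes for $|z_1|\ge0.6$, and it and each of its derivatives are $O(\vartheta)$. Put
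$$\eta=-2D/h^q,\qquad\mu_2=1+\eta\cos(z_1/h),\qquad\mu_1=\mu_2w_1/w_2.$$
For small $c_2$ we have $\mu_i\ge c$ and $\|\mu_i\|_{(\nu)}\le C$. By construction, $\mu_1\lambda_1=\mu_2\lambda_2$. Since $SD=D$, the nonoscillating part of $\mu_1-\mu_2$ cancels:
$$\mu_1-\mu_2=\{(h^qS+\eta D)\cos(z_1/h)-D\cos(2z_1/h)\}/w_2.\tag{3.5}$$

Fix an integer $M\ge1/H$. Let $k_h$ be the density of $h$ times a sum of $M$ independent uniform variables on $[-\pi,\pi]$. Put $\bar\mu_i=k_h*\mu_i$, where convolution acts on the first coordinate and is used only for $|z_1|\le0.9$.

The characteristic function of $k_h$ has zeros of order $M$ at $1/h$ and $2/h$. The coefficients of the cosines in (3.5), and each of their derivatives, are $O(h^q)$. Expanding these coefficients to order $M$ gives
$$|\bar\mu_1-\bar\mu_2|\le Ch^{q+M}\le C\epsilon h^q.\tag{3.6}$$

*Step 3: the fields.* In a dead leaves tessellation of radius $R$, discs of radius $R$ arrive according to a homogeneous Poisson process in space and positive time. Each location belongs to the first disc that covers it. Two locations at lag $t$ belong to different discs with probability at most $C\|t\|/R$.

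Take independent tessellations of radii $1$ and $\epsilon$, called coarse and fine. Give each coarse cell an independent uniform label $\zeta\in\mathcal Z$, and declare it active with probability $a(\zeta_1)$. On an inactive cell set $Z=\zeta$. Call the intersection of an active cell with a fine cell a piece. In model $i$, independently on each piece, set $Z=(x,\zeta_2,\ldots,\zeta_p)$, where $x$ has density
$$k_h(x-\zeta_1)\,\mu_i(x,\zeta_2,\ldots,\zeta_p)/\bar\mu_i(\zeta).$$

The field is stationary, and it is independent on sets more than distance two apart. Its marginal density satisfies
$$2^pf_i=1-a+\mu_i\,\{k_h*(a/\bar\mu_i)\}.$$
So $f_i\ge c$ and $\|f_i\|_{(\nu)}\le C$, and A1 holds.

The value $Z(0)$ is independent of the tessellations. Conditioning on them gives
$$P_tb=\alpha_1b+\alpha_2Q_ib+\alpha_3Eb.$$
Here $\alpha_3$ is the probability that $0$ and $t$ lie in different coarse cells, $\alpha_2$ is the probability that they share a coarse cell but not a fine cell, $\alpha_1=1-\alpha_2-\alpha_3$, and
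$$2^pf_i\,Q_ib=(1-a)b+\mu_i\Big[k_h*\big\{a\bar\mu_i^{-2}\,k_h*(\mu_ib)\big\}\Big].$$
Each multiplication and convolution here is bounded for $\|\cdot\|_{(\nu)}$, uniformly in $h$. So A3 holds, with $\mathcal C$ the whole Hölder space. Values within a coarse cell differ by at most $Ch$, which gives A2:
$$E\{\|Z(t)-Z(0)\|\mid Z(0)\}\le Ch\min(1,\|t\|/\epsilon)+C\|t\|\le C\|t\|^H.$$

*Step 4: the distance.* Reveal both tessellations, the labels, and which cells are active. These have the same law in both models, and given them the pieces are independent. Inactive cells have $|\zeta_1|>0.8$, where $\lambda_1=\lambda_2$, so they contribute nothing.

Consider a piece whose intersection with $W_n$ has area $A\le\pi\epsilon^2$. We observe its count $j$. If $j\ge1$, we also observe $x$ and the locations, which are uniform in both models. Regard $\mu_i$ and $\lambda_i$ as functions of $x$, and put $\varpi(x)=k_h(x-\zeta_1)\mu_i\lambda_i$. This does not depend on $i$, and $\int\varpi\le C$. For $j\ge1$, the density of $(j,x)$ is
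$$\frac{A\,\varpi(x)}{j\,\bar\mu_i}\cdot e^{-A\lambda_i}\frac{(A\lambda_i)^{j-1}}{(j-1)!}.$$
Poisson laws with means $A\lambda_1$ and $A\lambda_2$ have squared Hellinger distance at most $A(\lambda_1^{1/2}-\lambda_2^{1/2})^2$. So the outcomes with $j\ge1$ contribute at most
$$CA\{|\bar\mu_1-\bar\mu_2|^2+Ah^{2q}\}\le CA\epsilon^2h^{2q}.$$

The probability that $j=0$ is bounded below, and equals
$$1-\bar\mu_i^{-1}\int\varpi(x)\int_0^Ae^{-u\lambda_i(x)}\,du\,dx.$$
It differs between the models by at most $CA\{|\bar\mu_1-\bar\mu_2|+Ah^q\}$. So this outcome also contributes at most $CA\epsilon^2h^{2q}$.

Summing over pieces bounds the squared Hellinger distance by $CN\epsilon^2h^{2q}=Cc_1$. This is at most $1/4$ for small $c_1$.

*Step 5: the case $\nu H\ge1$.* Make every cell inactive, use the link $1/\omega$ in both models, and take $\vartheta=c_2N^{-1/2}$. Even with $Z$ revealed, the squared Hellinger distance is at most $CN\vartheta^2=Cc_2^2$. ∎

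The loss below the threshold is caused by the map and the link being missing together.

**Proposition 1.** *Assume A1, A2 and A5, with no smoothness of the covariate law. The coefficients can be estimated with error $O_p(N^{-1/2})$ in each of the following cases.*

*(i) A4 holds and $Z$ is observed throughout $W_n$.*

*(ii) Only (1.2) is observed, but $\lambda(z)=\exp(\alpha_0+z^T\beta_0)$ with $(\alpha_0,\beta_0)$ in a known compact convex set.*

**Proof.** (i) Let $\widehat\Gamma=N^{-1}\int_{W_n^-}e(Z(s))e(Z(s))^Tds$, and estimate $\lambda$ by the spline with coefficients $\widehat\Gamma^{-1}\widehat m$. The eigenvalues of $E\widehat\Gamma$ lie in $[c,C]$. Let $\theta^*$ now approximate $\lambda$, and put $\xi=\widehat m-\widehat\Gamma\theta^*$. Then $\|E\xi\|\le CJ^{-q}$ and $\mathrm{Var}(y^T\xi)\le C\|y\|^2/N$. By A1, $\widehat\Gamma-E\widehat\Gamma$ obeys the first three bounds of Lemma A.2 with $L=1$. The proof of Theorem 1 applies with $\bar r=\tau_n=1$ and with $\lambda$ in place of $w$.

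(ii) For a small fixed $r=r_l$, minimize over the parameter set the normalized inhomogeneous K-function
$$\widehat R(\beta)=N^{-1}\sum_s\sum_{\|s'-s\|\le r}e^{-\{Z(s)+Z(s')\}^T\beta}\Big/\Big(N^{-1}\sum_se^{-Z(s)^T\beta}\Big)^2.$$
Replacing the two averages by their means gives $R(\beta)=K(r)E(bT_lb)/(Eb)^2$, where $b(z)=e^{z^T(\beta_0-\beta)}$. By A1 and A2,
$$E(bT_lb)-(Eb)^2\ge\mathrm{Var}(b)-\tfrac12\sup_{\|t\|\le r}E\{b(Z(t))-b(Z(0))\}^2\ge(c-Cr^H)\|\beta-\beta_0\|^2.$$
So $R(\beta)-R(\beta_0)\ge c\|\beta-\beta_0\|^2$ for small fixed $r$.

Expand the exponentials in powers of $\beta$, and apply Lemma A.1 to each coefficient. This gives $\sup_\beta\|\nabla(\widehat R-R)\|=O_p(N^{-1/2})$. The minimizer $\widetilde\beta$ therefore satisfies $c\|\widetilde\beta-\beta_0\|^2\le O_p(N^{-1/2})\|\widetilde\beta-\beta_0\|$. ∎

## 4. Implementation

One pass over the pairs of events within distance $1/2$ gives all the matrices $\widehat G_l$. Criterion (2.2) is then a linear least squares problem with $O(J^p)=o(N^{1/2})$ unknowns. The only integrals are those of known functions over $\mathcal Z$, so neither dummy points nor starting values are needed.

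The proof of Theorem 1 also gives $\|\widehat x-x^*\|=O_p(\delta_n)$. So $\widehat w$ estimates $1/\rho(z^T\beta_0)$ consistently in $L^2(\mathcal Z)$.

## 5. Examples

### 5.1. Folded Gaussian fields

Let $G$ be a stationary, measurable Gaussian field in $\mathbb R^p$, with $G(0)$ having a nonsingular density $\varphi$ and $E\|G(t)-G(0)\|^2\le C\|t\|^{2H}$. Fold it into the cube by setting $Z_j=(2/\pi)\arcsin\sin(\pi G_j/2)$.

Write $G(t)=m_t+R_tG(0)+\zeta_t$, with $\zeta_t$ centered and independent of $G(0)$. Then $\|m_t\|+\|R_t-I\|+E\|\zeta_t\|\le C\|t\|^H$. Let $\sigma$ range over the group generated by reflections in the faces of $\mathcal Z$, and let $\tilde b$ be the invariant extension of $b$ to $\mathbb R^p$. Then
$$f(z)=\sum_\sigma\varphi(\sigma z),\qquad f(z)P_tb(z)=\sum_\sigma\varphi(\sigma z)\,E\tilde b(m_t+R_t\sigma z+\zeta_t).$$
The weights and their derivatives decay at a Gaussian rate. So A3 holds for every $\nu$, with $\mathcal C=\{b:\|\tilde b\|_{(\nu)}<\infty\}$. Folding is Lipschitz and $E\{\|G(0)\|\mid Z(0)\}$ is bounded, which gives A2.

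The maximal correlation of jointly Gaussian vectors is their largest canonical correlation (Kolmogorov and Rozanov (1960)). Hence A1 holds for compactly supported covariances. It also holds for independent components with exponential covariances, as one sees by expressing each pair through its first value and its standardized increment.

The latter fields, before folding, are the type simulated by Fang and Loh (2017), and have $H=1/2$. Under A4 and A5, Theorem 1 gives the root-area rate for the folded fields whenever $q>p+2$.

### 5.2. Piecewise constant fields

As a model for areal covariates, assign independent values with density $f\ge c_0$ to the cells of a dead leaves tessellation. Then $P_tb=(1-\alpha_t)b+\alpha_tEb$, with $\alpha_t\le C\|t\|$. Assumptions A1–A3 hold with $H=1$ whenever $\|f\|_{(\nu)}$ is finite. Under A4 and A5, the root-area rate follows if $\nu>1$ and $q>p+1$.

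## 6. Discussion

Some condition on close pairs is necessary. Suppose $X$ is an independent thinning of a hard-core process that is independent of $Z$, and that the hard-core distance exceeds the range of $Z$. The law of (1.2) then depends on $f$ and $\lambda$ only through their product, so $\beta_0$ is not identified. Our condition $K(r)\ge c_0r^2$ also excludes milder repulsion, such as that of determinantal processes with continuous kernels.

We have not decided whether the root-area rate holds at $\nu H=1$. Below the threshold, our bounds agree in the exponent but not in lower-order factors. The condition $q>p+1/H$ comes from the preliminary $p$-dimensional fit, and an iterative method might weaken it. The smallest asymptotic variance and the finite-sample behavior of the estimator have not been studied here.

## Appendix

Assumptions A1–A5 are in force. Lemma A.1 uses only A1, A5 and the boundedness of $\lambda$.

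**Lemma A.1.** *Let $F(t,z,z')$ vanish for $\|t\|>1$. Then*
$$\mathrm{Var}\Big\{\frac1N\sum_s\sum_{s'}F(s'-s,Z(s),Z(s'))\Big\}\le\frac CN\int EF(t,Z(0),Z(t))^2\,dt.$$
*Also, $\mathrm{Var}\{N^{-1}\sum_s\phi(Z(s))\}\le CE\phi^2/N$.*

**Proof.** Condition on $Z$. Symmetrize the summand, including the indicator of $s\in W_n^-$, to obtain $\Phi(s,s')$. Put $\Psi(s,s')=\Phi(s,s')\lambda(Z(s))\lambda(Z(s'))$, and abbreviate $\Psi(s_i,s_j)$ to $\Psi_{ij}$. The conditional variance of the double sum is
$$2\int\Phi_{12}\Psi_{12}\,g_2+4\int\Phi_{12}\Psi_{13}\,\lambda(Z(s_2))\,g_3+\int\Psi_{12}\Psi_{34}\{g_4-g(s_2-s_1)g(s_4-s_3)\}.$$
By $2|uv|\le u^2+v^2$, the support of $\Phi$, and A5, each term is at most $C\iint\Phi^2$. The expectation of this bound is at most $CN\int EF^2dt$.

The conditional mean of the normalized sum is
$$\int g(t)\Big\{\frac1N\int_{W_n^-}\lambda(Z(s))\lambda(Z(s+t))F(t,Z(s),Z(s+t))\,ds\Big\}dt.$$
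By A1, the term in braces has variance at most $CN^{-1}EF(t,Z(0),Z(t))^2$. The Cauchy–Schwarz inequality in $t$ gives the first claim. The second follows in the same way from $\int|g-1|\le C_0$. ∎

**Lemma A.2.** *For nonrandom $x$ and $y$,*
$$E\|\Delta x\|^2\le\frac{CLJ^p}N\|x\|^2,\qquad E\|\Delta^Ty\|^2\le\frac{CJ^p}N\|y\|^2,\qquad E\|\Delta\|^2\le\frac{CLJ^{2p}}N,$$
*and $E(y^T\Delta x^*)^2\le C\|y\|^2/N$.*

**Proof.** The penalty block of $\Delta$ is zero. Denote the other blocks of $y$ by $y_0,y_1,\ldots,y_L$, and put
$$F_y(t,z)=\sum_lr_l^{-1}1(\|t\|\le r_l)\,y_l^Te(z).$$
Then $y^T\Delta x$ is the centered version of
$$\frac1N\sum_s\Big\{y_0w_\theta(Z(s))-\sum_l\gamma_ly_l^Te(Z(s))+\sum_{s'}F_y(s'-s,Z(s))\,w_\theta(Z(s'))\Big\}.\tag{A.1}$$
Because the radii are dyadic,
$$\int EF_y(t,Z(0))^2dt\le C\sum_{l,l'}2^{-|l-l'|}\|y_l\|\|y_{l'}\|\le C\|y\|^2.\tag{A.2}$$

The last bound follows from Lemma A.1, since $w^*$ and $\|\gamma^*\|$ are bounded. For the second, sum Lemma A.1 over the coordinates of $x$, using (A.2) and $\|e\|^2\le CJ^p$. For the first, sum it over the coordinates of each of the $L+1$ blocks of $y$, using $\|e\|^2\le CJ^p$ and $Ew_\theta^2\le C\|\theta\|^2$. Summing the second bound over the at most $CLJ^p$ nonzero rows of $\Delta$ gives the third. ∎

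In the remaining lemmas, $\|Bx\|\le1$ and $b=\lambda w_\theta$. By (3.1), $|Eb|\le1$ and $\|w_\theta\|_{q,2}\le J^q$. Moreover,
$$|E(\lambda\phi\,T_lb)|\le C\|\phi\|_2/r_l\quad\text{for every spline }\phi\text{ with }E(\lambda\phi)=0.\tag{A.3}$$

**Lemma A.3.** *If $\|Bx\|\le1$, then $\|x\|\le C/\bar r$.*

**Proof.** By Hajłasz (1996), there is $\Gamma\ge0$ with $\|\Gamma\|_2\le C\|b\|_{1,2}$ such that
$$|b(z)-b(z')|\le\|z-z'\|\{\Gamma(z)+\Gamma(z')\}$$
for $z,z'$ outside a null set. Multiply this by the bound $|b(z)-b(z')|\le|b(z)|+|b(z')|$. For any $u>0$, we get
$$\{b(z)-b(z')\}^2\le\|z-z'\|\{V(z)+V(z')\},\qquad V=u\Gamma^2+b^2/u.$$
Apply A2 at lags $t$ and $-t$, and optimize over $u$:
$$E\{b(Z(t))-b(Z(0))\}^2\le C\|t\|^H\|b\|_2\|b\|_{1,2}.$$

Put $\sigma=\|w_\theta\|_2$. Sobolev interpolation gives $\|b\|_{1,2}\le C\sigma^{1-1/q}\|w_\theta\|_{q,2}^{1/q}\le CJ\sigma^{1-1/q}$. Therefore
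$$E(bT_lb)\ge c\sigma^2-Cr_l^HJ\sigma^{2-1/q}.$$
On the other hand, (A.3) with $\phi=w_\theta-Eb/E\lambda$ gives $E(bT_lb)\le C(\sigma+1)/r_l$. Comparing the two bounds,
$$\sigma\le C\max\{r_l^{-1},(r_l^HJ)^q\}.$$
Since $\bar r\ge J^{-1/H}\ge r_L$, we may take $r_l$ within a factor of two of $\bar r$. Both terms are then of order $1/\bar r$.

Finally, multiply the $l$th block of (3.1) by the coefficient vector of the constant spline. This shows that $|\gamma_l|$ is at most $C$ times the sum of $r_l\sigma$ and the norm of that block. Hence $\|\gamma\|\le C(1+\sigma)$. ∎

**Lemma A.4.** *Let $\psi$ be smooth and supported in the interior of $\mathcal Z$, and let $\|Bx\|\le1$. If $\nu H>1$, then $|\int\psi w_\theta|\le C$. If $\nu H\le1$, then $|\int\psi w_\theta|\le C\bar r^{\,\nu H-1-\varepsilon}$ for every $\varepsilon>0$. The constants may depend on $\psi$ and $\varepsilon$.*

**Proof.** We have $\int\psi w_\theta=E(\chi b)$, where $\chi=\psi/(\lambda f)\in\mathcal C$ and $\|\chi\|_{(\nu)}\le C$. As $|Eb|\le1$, it suffices to bound $E(\chi_0b)$, with $\chi_0=\chi-E\chi$.

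The idea is to use (A.3) at a large radius, and to pass what is left to a smaller one. Put $C_1=1+C_0$. If $\nu H>1$, fix $\varepsilon\in(0,\nu H-1)$. Choose an integer $i$ with $C_1\le2^{i\varepsilon}$, and define
$$\tilde r_j=2^{-ij},\qquad\tilde T_j=T_{ij},\qquad\chi_j=(I-\tilde T_j)\chi_{j-1}.$$
Then $C_1^j\le\tilde r_j^{-\varepsilon}$ and $E\chi_j=0$. Each $\chi_j$ is an average of the functions $(I-P_{t_j})\cdots(I-P_{t_1})\chi_0$, so A3 gives $\|\chi_j\|_{(\nu)}\le CC_1^j$.

We claim that
$$a_j:=\|\chi_j\|_\infty\le CC_1^j\,\tilde r_j^{\,\nu H}.\tag{A.4}$$
For $\nu\le1$, this follows from A2 and Jensen's inequality, applied to $(I-\tilde T_j)\chi_{j-1}$. For $\nu>1$, A2 and interpolation between Hölder norms give
$$a_j\le C\tilde r_j^H\|\chi_{j-1}\|_{(1)}\le C\tilde r_j^H\,a_{j-1}^{1-1/\nu}\,C_1^{(j-1)/\nu}.$$
The ratios $u_j=a_j/(C_1^j\tilde r_j^{\,\nu H})$ thus satisfy $u_j\le Cu_{j-1}^{1-1/\nu}$, and so are bounded. This proves (A.4).

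Let $j_*$ be the largest $j$ with $\tilde r_j\ge\bar r$. By self-adjointness,
$$E(\chi_0b)=\sum_{j=1}^{j_*}E(\chi_{j-1}\tilde T_jb)+E(\chi_{j_*}b).$$
Approximate $\chi_{j-1}/\lambda$ by a spline and subtract a constant. Since $E\chi_{j-1}=0$, this gives a spline $\phi_j$ with
$$E(\lambda\phi_j)=0,\qquad\|\lambda\phi_j-\chi_{j-1}\|_\infty\le CC_1^jJ^{-\nu}.$$
By Lemma A.3, $\|b\|_2\le C/\bar r$. With (A.3), it follows that
$$|E(\chi_{j-1}\tilde T_jb)|\le Ca_{j-1}/\tilde r_j+CC_1^jJ^{-\nu}/\bar r,\qquad|E(\chi_{j_*}b)|\le Ca_{j_*}/\bar r.$$
Now use (A.4), $J^{-1}\le\bar r^H$ and $\tilde r_{j_*}\le2^i\bar r$ to obtain
$$|E(\chi_0b)|\le C\sum_{j=1}^{j_*}\tilde r_j^{\,\nu H-1-\varepsilon}+C\bar r^{\,\nu H-1-\varepsilon}.$$
The right side is bounded if $\nu H>1$. Otherwise the geometric sum is of the order of its last term. ∎

## References

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* **71**, 1795–1843.

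Baddeley, A., Møller, J. and Waagepetersen, R. (2000). Non- and semi-parametric estimation of interaction in inhomogeneous point patterns. *Statistica Neerlandica* **54**, 329–350.

Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory* **32**, 612–654.

Coeurjolly, J.-F. and Møller, J. (2014). Variational approach for spatial point process intensity estimation. *Bernoulli* **20**, 1097–1125.

Cronie, O. and van Lieshout, M. N. M. (2018). A non-model-based approach to bandwidth selection for kernel estimators of spatial intensity functions. *Biometrika* **105**, 455–462.

d'Haultfoeuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* **154**, 1–15.

Diggle, P. J., Menezes, R. and Su, T. (2010). Geostatistical inference under preferential sampling. *Journal of the Royal Statistical Society, C* **59**, 191–232.

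Duffie, D. and Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica* **72**, 1773–1808.

Fang, Y. and Loh, J. M. (2017). Single-index model for inhomogeneous spatial point processes. *Statistica Sinica* **27**, 555–574.

Guan, Y. (2008). On consistent nonparametric intensity estimation for inhomogeneous spatial point processes. *Journal of the American Statistical Association* **103**, 1238–1247.

Guan, Y. and Wang, H. (2010). Sufficient dimension reduction for spatial point processes directed by Gaussian random fields. *Journal of the Royal Statistical Society, B* **72**, 367–387.

Hajłasz, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Analysis* **5**, 403–415.

Ho, L. P. and Stoyan, D. (2008). Modelling marked point patterns by intensity-marked Cox processes. *Statistics and Probability Letters* **78**, 1194–1199.

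Hsiao, T. W. and Waller, L. A. (2025). Inverse sampling intensity weighting for preferential sampling adjustment. arXiv:2503.05067.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* **5**, 204–208.

Lin, X., Park, B., Zahasky, C. and Kang, H. (2024). Semiparametric spatial point processes. arXiv:2410.04359.

Lu, C., Xu, G., Yang, J. and Guan, Y. (2025). On ignorability of preferential sampling in geostatistics. arXiv:2511.03158.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57**, 1403–1430.

Rathbun, S. L., Shiffman, S. and Gwaltney, C. J. (2007). Modelling the effects of partially observed covariates on Poisson process intensity. *Biometrika* **94**, 153–165.

Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* **8**, 210–293.

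Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* **170**, 491–498.

Waagepetersen, R. (2008). Estimating functions for inhomogeneous spatial point processes with incomplete covariate data. *Biometrika* **95**, 351–363.
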